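# Low rank matrix recovery at the optimal quantum circuit depth

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how deep a quantum circuit must be if the rank one measurements that it prepares are to recover low rank matrices as well as Gaussian measurements do. Let $n=2^N$. We construct a random unit vector in $\mathbb C^n$ that is prepared, without auxiliary qubits, in depth $O((\log N)^{1/k})$ on a $k$-dimensional grid of $N$ qubits, and in depth $O(\log\log N)$ if any two qubits may interact. For every $r\le n$, nuclear norm minimization recovers all Hermitian matrices of rank $r$ stably and robustly from $Crn$ such measurements. The depth does not depend on $r$. By contrast, the known guarantees for approximate designs require an accuracy that forces depth of order $N^{1/k}$ once $r$ is a power of $n$.**

**We also prove matching lower bounds on the depth, for arbitrary measurement vectors and arbitrary decoders. On grids they hold for all ranks and any number of measurements. For unrestricted interactions they hold for $r\le n^{1-\beta}$, with any fixed $\beta>0$.**

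**The recovery result follows from the robust rank null space property. In place of the usual small ball estimate we prove a first moment inequality, by contracting the measurement vector one block of qubits at a time.**

## I. Low rank matrix recovery from shallow measurements

Let $\mathcal H_n$ be the space of Hermitian $n\times n$ matrices. An unknown $X\in\mathcal H_n$ of approximately low rank is observed through unit vectors $a_1,\dots,a_m\in\mathbb C^n$:

$$b=\mathcal A(X)+\varepsilon,\qquad \mathcal A(Z)=\big(n\,a_j^*Za_j\big)_{j=1}^m,\qquad \|\varepsilon\|_2\le\eta. \tag{1}$$

It is estimated by a solution $\hat X$ of

$$\min_{Z\in\mathcal H_n}\|Z\|_1\quad\text{subject to }\|\mathcal A(Z)-b\|_2\le\eta. \tag{2}$$

In quantum state tomography $n=2^N$, and $X$ is the state of $N$ qubits. The number $a_j^*Xa_j$ is the probability of the all zero outcome after a circuit that prepares $a_j$ has been run backwards. The depth of this circuit largely decides whether the measurement is feasible.

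Kabanava, Rauhut and Terstiege [1], building on [2], prove uniform, stable and robust recovery from $Crn$ Gaussian vectors; see also [3]. Such vectors need circuits of exponential size. With measurements of low quantum complexity in mind, they also show that $Crn\log n$ vectors from an approximate 4-design suffice, if its accuracy satisfies $\theta_\infty\le 1/(16r^2)$ or $\theta_1\le1/4$ [1, Theorem 7]. We ask how low the complexity can be.

Huang and Li [4] removed the logarithm for 4-designs. Gilles [5] treats 3-designs with accuracy $\theta_\infty$ of order $1/r$, using a number of measurements cubic in $r$. Designs of error $\theta$ can be prepared in depth $O(\log(N/\theta))$ on a line [6], and in depth $O(\log\log(N/\theta))$ with unrestricted interactions and auxiliary qubits [7]. Together these results give depth $O(\log(Nr))$ on a line, which is linear in $N$ already for $r=n^{0.01}$. Better design constructions cannot remove this dependence on $r$ (Remark 3).

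Depth $O(\log N)$ is known to suffice for estimating one fixed state under shot noise, by work of Cho and Kim [8], [9] and of Zhao [10]. Here the task is to recover all matrices from the same $O(rn)$ numbers, under arbitrary noise.

### A. Notation

We write $\|Z\|_p$ for the Schatten norms, $\sigma_1(Z)\ge\sigma_2(Z)\ge\dots$ for the singular values, and $\|Y\|_{L^p}=(\mathbb E\|Y\|_2^p)^{1/p}$ for a random matrix $Y$. A density matrix is a positive semidefinite matrix of trace one. The constants $c,C>0$ may change from line to line.

The qubits are the vertices of a graph. This is either the *grid* $\{1,\dots,N^{1/k}\}^k$, with $k$ fixed, or the *complete graph*. A *layer* is a tensor product of arbitrary unitaries on disjoint edges and vertices. A circuit of depth $D$ is a product of $D$ layers. A unit vector has *depth at most $D$* if it equals $Ue_0$ for such a circuit $U$, where $(e_z)$, $z\in\mathbb F_2^N$, is the standard basis. There are no auxiliary qubits.

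## II. Main results

### A. The optimal depth

**Theorem 1.** *For all sufficiently large $N$ there is a random unit vector $a\in\mathbb C^n$ of depth at most*

$$C_1(\log N)^{1/k}\ \text{ on the grid},\qquad C_1\log\log N\ \text{ on the complete graph},$$

*with the following property. Let $1\le r\le n$ and $0<\rho<1$, and let $a_1,\dots,a_m$ be independent copies of $a$, where*

$$m\ge C_2\,\rho^{-2}rn .$$

*With probability at least $1-\exp(-\rho^2m/(C_2r))\ge1-e^{-n}$, for all $X\in\mathcal H_n$ and all data (1), every solution of (2) satisfies*

$$\|X-\hat X\|_2\le\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\sum_{j>r}\sigma_j(X)+\frac{(3+\rho)C_2}{1-\rho}\cdot\frac{\eta}{\sqrt m}. \tag{3}$$

*Here $C_1$ depends only on $k$, and $C_2$ is universal.*

The number of measurements and the error bound are those of the Gaussian result [1, Theorem 2]. Only the failure probability is weaker, with $\rho^2m/r$ in the exponent instead of $m$.

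For the converse, call $\mathcal A$ *$(r,\tau)$-robust* if some decoder, given $b$ and $\eta$, recovers every density matrix of rank at most $r$ from all data (1) with Frobenius error at most $\tau\eta/\sqrt m$. Theorem 1 gives $\tau=O(1)$ with $m=O(rn)$.

**Theorem 2.** *Let $a_1,\dots,a_m$ be any unit vectors of depth at most $D$, where $D\ge1$. Suppose that $\mathcal A$ is $(r,\tau)$-robust.*

*(a) On the grid, if $C_3D^k\le\log_2N$, then*

$$\tau\ge\tfrac12\exp\big(N2^{-C_3D^k}\big).$$

*(b) On the complete graph, if $r\le n^{1-\beta}$ with $0<\beta\le1$, and if $C_42^D\le\log_2N$, then*

$$\tau\cdot\frac m{rn}\ge\tfrac1{50}\exp\big(N2^{-C_42^D}\big).$$

*Here $C_3$ depends only on $k$, and $C_4$ only on $\beta$.*

Suppose that $\tau$ and $m/(rn)$ are bounded, or even just at most $e^{\sqrt N}$. Then $D\ge c(\log N)^{1/k}$ in case (a), and $D\ge\log_2\log_2N-C$ in case (b). So the depths in Theorem 1 have the optimal order. We leave open the optimal depth on the complete graph for $r=n^{1-o(1)}$.

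Lower bounds on the depth of designs appear in [6]. They do not apply here, since vectors that allow recovery need not form a design.

**Remark 3.** Each of the accuracy conditions quoted from [1] and [5] implies that $\mathbb E(aa^*)^{\otimes2}$ is within $1/r$, in trace norm, of its value for the uniform distribution. On the grid this forces

$$(2D+1)^k\ge\tfrac12\log_2r-1,$$

as we check in Section V. When $r$ is a power of $n$, the depth in Theorem 1 is therefore exponentially smaller than that of any design covered by those results.

### B. Linked designs

Our vectors use accurate designs only on small blocks of qubits.

**Definition 4.** A random unitary $U\in U(q)$ is a *unitary 4-design of accuracy $\theta$* if

$$\big\|\mathbb E\,U^{\otimes4}\otimes\bar U^{\otimes4}-P_{\rm Haar}\big\|_\infty\le\theta,$$

where the orthogonal projection $P_{\rm Haar}$ is the same average under Haar measure.

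Multiplying $U$ on either side by an independent unitary preserves this property. A product of $t$ independent copies of $U$ has accuracy $\theta^t$.

**Definition 5.** Let $s\in\mathbb N$ and $\chi=2^s$. Partition the qubits into blocks $B_1,\dots,B_L$ with at least $12s$ qubits each, and put $q_i=2^{|B_i|}\ge\chi^{12}$. A *linked design* is a random vector obtained as follows.

1. For each $i<L$, form $s$ Bell pairs $(e_{00}+e_{11})/\sqrt2$ between $B_i$ and $B_{i+1}$. All pairs are disjoint, and the remaining qubits are in the state $e_0$.
2. On each $B_i$ apply an independent unitary 4-design $U_i$ of accuracy $q_i^{-17}$.
3. On each qubit apply an independent, uniformly random Pauli matrix.

The last step ensures $\mathbb E\,aa^*=I/n$, and we absorb it into the $U_i$. The arrangement is close to the two layer circuits of [6]. Isometries acting on entangled pairs are also a familiar form of matrix product states [11].

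**Theorem 6.** *There are universal constants $s_0,c,C$ such that every linked design with $s\ge s_0$ satisfies*

$$\mathbb E\,|n\,a^*Za|\ge c\,e^{-CL/\chi}\,\|Z\|_2\qquad\text{for all }Z\in\mathcal H_n, \tag{4}$$

*and $\mathbb E(n|a^*x|^2)^3\le Ce^{CL/\chi}$ for all unit vectors $x$.*

For 4-designs, an inequality of type (4) is due to Ambainis and Emerson [12]. For tensor products of $L$ designs, the version of Lancien and Winter [13] loses a factor exponential in $L$. These arguments, like the small ball estimates in [1], compare the second and fourth moments of $a^*Za$.

That comparison is not useful here. If $Z$ is a tensor product that equals the identity on every other block, then $a^*Za$ is a product of about $L/2$ independent factors, whose moment ratios multiply. We therefore compare moments only within one block.

**Theorem 7.** *For every linked design with $s\ge s_0$, the recovery statement of Theorem 1 holds with $C_2$ replaced by $Ce^{CL/\chi}$.*

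**Proposition 8.** *Let $\xi$ be sufficiently large. On a $k$-dimensional box of $\xi$ qubits whose side lengths differ by at most a factor 2, a unitary 4-design of accuracy $2^{-17\xi}$ can be realized in depth $O(\xi^{1/k})$. On the complete graph with $\xi$ vertices it can be realized in depth $O(\log\xi)$.*

The constants in this proposition are large, and we have not tried to reduce them.

These results also describe smaller depths. On the grid, $s$ can be taken of order $D^k$. Oversampling and noise amplification are then at most $C\exp(CN2^{-cD^k})$, which has the same form as the bound in Theorem 2(a). In particular, for any $\epsilon>0$ a constant depth suffices if factors $n^{\epsilon}$ are tolerated.

The same circuits can be used to measure a whole basis.

**Corollary 9.** *The random circuit $U$ that prepares the vector of Theorem 1 satisfies*

$$\mathbb E\sum_z|e_z^*U^*ZUe_z|\ge c\|Z\|_2\qquad\text{for all }Z\in\mathcal H_n.$$

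*If $t$ copies of a density matrix $X$ of rank at most $r$ are measured in independent such bases, there is an estimator with $\mathbb E\|\hat X-X\|_1\le Cr\sqrt{n/t}$.*

This is the rate obtained in [10], now at the depths of Theorem 1. We make no claim about the running time of this estimator.

## III. Proofs of Theorems 6 and 7

We use the following criterion.

**Theorem 10** ([1, Theorem 8])**.** *Let $0<\rho<1$ and $\tau_0>0$. Suppose that all $Z\in\mathcal H_n$ satisfy*

$$\Big(\sum_{j\le r}\sigma_j(Z)^2\Big)^{1/2}\le\frac\rho{\sqrt r}\sum_{j>r}\sigma_j(Z)+\tau_0\|\mathcal A(Z)\|_2 . \tag{5}$$

*Then (3) holds for all $X$, with $C_2/\sqrt m$ replaced by $2\tau_0$.*

Let

$$\mathcal T=\{Z\in\mathcal H_n:\ \|Z\|_2=1,\ \|Z\|_1\le2\sqrt r/\rho\}.$$

If $\|Z\|_2=1$ and $Z\notin\mathcal T$, then $\sum_{j>r}\sigma_j(Z)\ge\|Z\|_1-\sqrt r\ge\sqrt r/\rho$, so (5) holds for $Z$. Hence (5) follows from $\inf_{Z\in\mathcal T}\|\mathcal A(Z)\|_2\ge1/\tau_0$.

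### A. From a first moment to the null space property

The next lemma follows the pattern of Mendelson's method, with a truncated absolute value in place of an indicator. As in [4], a covariance estimate for heavy tailed vectors avoids a logarithmic factor.

We use the case $p=6$ of Tikhomirov's theorem [14]. Let $y\in\mathbb R^d$ be centered and isotropic, with $\|y\|_2^2=d$ and $\mathbb E\langle y,x\rangle^6\le B$ for all unit vectors $x$. Then $m\ge2d$ independent copies satisfy

$$\Big\|\sum_{j=1}^m y_jy_j^T-mI\Big\|_\infty\le CB^{1/3}\sqrt{md}\quad\text{with probability at least }1-1/d. \tag{6}$$

**Lemma 11.** *Let $n\ge24$ and $0<\lambda\le1\le M$. Let $a$ be a random unit vector with $\mathbb E\,aa^*=I/n$, such that*

$$\mathbb E|n\,a^*Za|\ge\lambda\|Z\|_2,\qquad \mathbb E(n|a^*x|^2)^3\le M^3$$

*for all $Z\in\mathcal H_n$ and all unit vectors $x$. Put $\Lambda=C_0M^2/\lambda^2$, with $C_0$ a large universal constant. If $m\ge\Lambda\rho^{-2}rn$, then with probability at least $1-\exp(-\rho^2m/(\Lambda r))$,*

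$$\inf_{Z\in\mathcal T}\|\mathcal A(Z)\|_{\ell_1}\ge\lambda m/2 .$$

*Proof.* Write $A_j=na_ja_j^*$. Multiply $a$ by an independent uniform phase, and regard $y=\sqrt{2n}\,a$ as a vector in $\mathbb R^{2n}$. It is centered and isotropic, and

$$\langle y,x\rangle^2+\langle y,ix\rangle^2=2n|a^*x|^2 .$$

So (6) applies with $B=8M^3$. It gives $\|\sum_j(A_j-I)\|_\infty\le CM\sqrt{mn}$ with probability at least $1-1/(2n)$.

Let $A_j'$ be independent copies of the $A_j$. The matrices $A_j-A_j'$ are symmetric random variables of norm at most $n$. Their sum has norm at most $2CM\sqrt{mn}$ with probability at least $23/24$. The Hoffmann-Jørgensen inequality [15, Proposition 6.8] turns this into a bound of the same order on the expectation. For Rademacher variables $\epsilon_j$ we obtain

$$\mathbb E\Big\|\sum_j\epsilon_jA_j\Big\|_\infty\le\mathbb E\Big\|\sum_j(A_j-A_j')\Big\|_\infty+\sqrt m\le CM\sqrt{mn}. \tag{7}$$

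Put $\sigma=2M\sqrt r/\rho$. For $Z\in\mathcal T$, the spectral decomposition gives $\|n\,a^*Za\|_{L^2}\le M\|Z\|_1\le\sigma$. Define

$$f_Z(a)=\min\{|n\,a^*Za|,\ \sigma^2/\lambda\}.$$

Since $(x-K)_+\le x^2/(4K)$ for $K>0$, we have $\mathbb Ef_Z\ge3\lambda/4$.

Let $F=\sup_{Z\in\mathcal T}\sum_j(\mathbb Ef_Z-f_Z(a_j))$. Symmetrization, contraction [15] and (7) give

$$\mathbb EF\le2\,\mathbb E\sup_{Z\in\mathcal T}\operatorname{tr}\Big(Z\sum_j\epsilon_jA_j\Big)\le C\sigma\sqrt{mn}.$$

By Bousquet's inequality [16], with probability at least $1-e^{-t}$,

$$F\le2\,\mathbb EF+\sigma\sqrt{2mt}+2\sigma^2t/\lambda .$$

Take $t=\rho^2m/(\Lambda r)=4\lambda^2m/(C_0\sigma^2)$. Then $t\ge n$, and the right side is at most $\lambda m/4$ if $C_0$ is large. Thus $\sum_jf_Z(a_j)\ge\lambda m/2$ for all $Z\in\mathcal T$. ☐

### B. Contracting one block

**Lemma 12.** *Let $U\in U(q)$ be a unitary 4-design of accuracy $q^{-17}$. Let $f\ge0$ be a polynomial on $U(q)$, homogeneous of the same degree $t\le4$ in the entries of $U$ and in those of $\bar U$. Then $|\mathbb Ef(U)-\int f|\le q^{-1}\int f$, where the integrals refer to Haar measure.*

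*Proof.* Multiplying by powers of $\operatorname{tr}(UU^*)/q=1$, we may assume $t=4$. Then

$$f(U)=\sum_\pi d_\pi\operatorname{tr}(F_\pi\pi(U)),$$

where $\pi$ runs over the inequivalent irreducible components of $U^{\otimes4}\otimes\bar U^{\otimes4}$. Their dimensions satisfy $\sum d_\pi\le q^8$.

Put $S=\sum d_\pi\|F_\pi\|_1$, so that $f\le S$. The Cauchy–Schwarz inequality and Plancherel's identity give $S^2\le q^{16}\int f^2\le q^{16}S\int f$. Every nontrivial $\pi$ satisfies $\|\mathbb E\pi(U)\|_\infty\le q^{-17}$. Hence $|\mathbb Ef-\int f|\le q^{-17}S\le q^{-1}\int f$. ☐

Now let $a$ be a linked design. Put $\chi_0=\chi_L=1$, and $\chi_i=\chi$ for $0<i<L$. On $B_i$, only $\chi_{i-1}\chi_i$ fixed columns of $U_i$ matter. They form an isometry $V_i:\mathbb C^{\chi_{i-1}}\otimes\mathbb C^{\chi_i}\to\mathbb C^{q_i}$. Define

$$W_i:\mathbb C^{\chi_i}\to\mathbb C^{\chi_{i-1}}\otimes\mathbb C^{q_i},\qquad W_ie_\beta=\chi_{i-1}^{-1/2}\sum_\alpha e_\alpha\otimes V_i(e_\alpha\otimes e_\beta).$$

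Extend $W_i$ by the identity on $B_{i+1},\dots,B_L$. Then $a=W_1W_2\cdots W_L$. Set

$$\kappa_i=q_i\chi_{i-1}/\chi_i,\qquad T_iZ=\kappa_iW_i^*ZW_i .$$

The maps $T_i$ are independent, and $\prod_i\kappa_i=n$. Therefore

$$n\,a^*Za=T_L\cdots T_1Z. \tag{8}$$

The input of $T_i$ is a matrix on $\mathbb C^{\chi_{i-1}}\otimes\mathbb C^{q_i}\otimes\dots\otimes\mathbb C^{q_L}$. We call the first tensor factor the *link*. Let $\Pi_j$ be the orthogonal projection, in the Frobenius inner product, onto the matrices that act as the identity on $B_j$. Let $\Pi_0$ be the corresponding projection for the link.

Following a norm through successive random contractions is a known device in tensor sketching [17]. Here the Frobenius norm does not work, because $T_i$ annihilates every matrix that is traceless on the link and the identity on $B_i$. We use instead the seminorm

$$\nu_i(Z)^2=\|(1-\Pi_i)Z\|_2^2+\kappa_i\|\Pi_0\Pi_iZ\|_2^2 .$$

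**Lemma 13.** *If $s\ge s_0$, then for every fixed matrix $Z$ and vector $x$ on this space,*

$$\mathbb E\|T_iZ\|_2\ge(1-C/\chi)\,\nu_i(Z)\qquad(i<L), \tag{9}$$

$$\mathbb E\|\Pi_0T_iZ\|_2\ge c\,\nu_i(Z)/\chi_i\qquad(i\le L), \tag{10}$$

$$\mathbb E\|\sqrt{\kappa_i}\,W_i^*x\|_2^6\le(1+C/\chi_i)\|x\|_2^6\qquad(i\le L). \tag{11}$$

*Proof.* Write $u=\chi_{i-1}$, $v=\chi_i$, $\nu=\nu_i(Z)$ and $Z^\circ=(1-\Pi_i)Z$, and omit the index $i$ elsewhere. We regard $Z$ as a $uq\times uq$ matrix whose entries lie in the Hilbert space of matrices on the later blocks.

By Gaussian hypercontractivity, a polynomial $Y$ of degree at most two in Gaussian variables satisfies

$$\|Y\|_{L^4}\le3\|Y\|_{L^2}. \tag{12}$$

Minkowski's inequality extends this to polynomials with values in a Hilbert space.

*Step 1: the deterministic part.* Since $V$ is an isometry, $W^*(A\otimes I_q)W=u^{-1}\operatorname{tr}(A)I_v$ for every $u\times u$ matrix $A$. So $Y_0=T\Pi_iZ$ is deterministic, and

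$$\Pi_0Y_0=Y_0,\qquad\|Y_0\|_2^2=\kappa\|\Pi_0\Pi_iZ\|_2^2 .$$

*Step 2: a Gaussian model.* Let $G$ be a $q\times uv$ matrix of independent complex Gaussian variables of variance $1/q$. Replacing $V$ by $G$ in $TZ^\circ$ gives

$$Y^\circ=v^{-1}\big(g_\beta^*Z^\circ g_{\beta'}\big)_{\beta,\beta'\le v},$$

where the $g_\beta$ are independent standard complex Gaussian vectors in $\mathbb C^{uq}$. As $Z^\circ$ is traceless, each $g_\beta^*Z^\circ g_{\beta'}$ has mean zero and second moment $\|Z^\circ\|_2^2$. For $Y=Y_0+Y^\circ$ it follows that

$$\|Y\|_{L^2}=\nu,\qquad \|\Pi_0Y\|_{L^2}^2=\|Y_0\|_2^2+v^{-2}\|Z^\circ\|_2^2\ge\nu^2/v^2. \tag{13}$$

Next, expand

$$\|Y\|_2^2=\|Y_0\|_2^2+2\operatorname{Re}\langle Y_0,\Pi_0Y^\circ\rangle+\|Y^\circ\|_2^2 .$$

The middle term has standard deviation at most $\nu^2/v$. The last term is a sum over index pairs $(\beta,\beta')$, and two summands are independent unless they share an index. At most $4v^3$ ordered pairs of summands share one, and by (12) each covariance is at most $81\nu^4/v^4$. So the last term has standard deviation at most $18\nu^2/\sqrt v$. Thus

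$$\mathbb E\|Y\|_2^4\le(1+19^2/v)\,\nu^4. \tag{14}$$

*Step 3: Haar isometries.* Take the polar decomposition $G=VR$, with $R=(G^*G)^{1/2}$. Then $V$ is a Haar isometry, independent of $R$. The variable $\Delta=\|G^*G-I\|_2$ has $\|\Delta\|_{L^2}=uv/\sqrt q$. By (12), $\|\Delta\|_{L^4}\le3uv/\sqrt q\le1/2$.

For $F\in\{G,V\}$ put $S_F=q(I_u\otimes F)^*Z^\circ(I_u\otimes F)$. Each $q\times q$ block of $Z^\circ$ is traceless, so $\|S_G\|_{L^2}=uv\|Z^\circ\|_2$. Hence $\|S_G\|_{L^4}\le3uv\nu$.

Moreover $S_G=(I_u\otimes R)S_V(I_u\otimes R)$. Any product of two eigenvalues of $R$ differs from 1 by at most $\Delta$, so $\|S_G-S_V\|_2\le\Delta\|S_V\|_2$. By independence,

$$\|S_G-S_V\|_{L^4}\le\|\Delta\|_{L^4}\|S_V\|_{L^4}.$$

This first gives $\|S_V\|_{L^4}\le6uv\nu$, and then $\|S_G-S_V\|_{L^4}\le18(uv)^2\nu/\sqrt q$.

The matrices $TZ^\circ$ and $Y^\circ$ are the images of $S_V$ and $S_G$ under the linear map

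$$S\mapsto v^{-1}\Big(\sum_{\alpha,\alpha'}S_{(\alpha,\alpha,\beta),(\alpha',\alpha',\beta')}\Big)_{\beta,\beta'},$$

whose norm is at most $u/v$. Since $q\ge\chi^{12}$, a Haar distributed $U_i$ satisfies

$$\|TZ-Y\|_{L^4}\le18\nu/\chi^2. \tag{15}$$

*Step 4: first moments.* Hölder's inequality gives $\mathbb E\zeta\ge\|\zeta\|_{L^2}^3/\|\zeta\|_{L^4}^2$ for $\zeta\ge0$. We apply it to $\|TZ\|_2$ and to $\|\Pi_0TZ\|_2$. By Lemma 12, their second and fourth moments under the design are within factors $1\pm1/q$ of those under Haar measure.

If $i<L$, then $v=\chi$. Under Haar measure, (13)–(15) show that the $L^2$ and $L^4$ norms of $TZ$ both lie within $(1\pm C/\chi)\nu$. This proves (9).

Let $\omega=\|\Pi_0Y\|_{L^2}\ge\nu/v$. For $\chi\ge36$ the error in (15) is at most $\omega/2$. So, under Haar measure, $\|\Pi_0TZ\|_{L^2}\ge\omega/2$ and $\|\Pi_0TZ\|_{L^4}\le7\omega/2$. This proves (10).

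*Step 5: vectors.* Let $\|x\|_2=1$. With $G$ in place of $V$, the quantity $\kappa\|W^*x\|_2^2$ becomes $v^{-1}\sum_\beta\|(g_\beta^*\otimes I)x\|_2^2$. By the Schmidt decomposition of $x$, this is a convex combination of averages of $v$ independent standard exponential variables. Its third moment is therefore at most $(1+1/v)(1+2/v)$.

By unitary invariance $\mathbb ER=\mu I$, where $\mu\ge1-\mathbb E\Delta\ge1-\chi^{-4}$. Thus $\mathbb E[G\mid V]=\mu V$. Jensen's inequality transfers the bound to Haar isometries at the cost of a factor $\mu^{-6}$. Lemma 12 then gives (11). ☐

### C. Proof of Theorem 6

Let $i<L$, and fix an input $Z$ of $T_i$. Split it according to the next block:

$$Z'=(1-\Pi_{i+1})Z,\qquad Z''=\Pi_{i+1}Z .$$

The projection $\Pi_{i+1}$ commutes with $T_i$, $\Pi_i$ and $\Pi_0$. Hence $\nu_i(Z)^2=\nu_i(Z')^2+\nu_i(Z'')^2$, and

$$\nu_{i+1}(T_iZ)^2=\|T_iZ'\|_2^2+\kappa_{i+1}\|\Pi_0T_iZ''\|_2^2 .$$

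By convexity of the Euclidean norm on $\mathbb R^2$, followed by (9) and (10),

$$\mathbb E\,\nu_{i+1}(T_iZ)\ge\Big((1-C/\chi)^2\nu_i(Z')^2+\frac{c^2\kappa_{i+1}}{\chi^2}\,\nu_i(Z'')^2\Big)^{1/2}\ge(1-C/\chi)\,\nu_i(Z).$$

The last step uses $\kappa_{i+1}\ge\chi^{11}$ and $s\ge s_0$. This is where the weight in $\nu_{i+1}$ pays for the loss in (10).

The first link is one-dimensional, so $\nu_1(Z)\ge\|Z\|_2$. The last link is one-dimensional too, so (10) reads $\mathbb E|T_LZ|\ge c\,\nu_L(Z)$. Successive conditioning in (8) yields

$$\mathbb E|n\,a^*Za|\ge c\,(1-C/\chi)^{L-1}\|Z\|_2,$$

which implies (4). In the same way, (11) gives $\mathbb E(n|a^*x|^2)^3\le(1+C)(1+C/\chi)^{L-1}$. ☐

### D. Proof of Theorem 7

By Theorem 6, Lemma 11 applies with $M$ and $1/\lambda$ at most $Ce^{CL/\chi}$. On the event of that lemma, $\|\mathcal A(Z)\|_2\ge\lambda\sqrt m/2$ for all $Z\in\mathcal T$. Now apply Theorem 10 with $\tau_0=2/(\lambda\sqrt m)$. ☐

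## IV. Proofs of Proposition 8, Theorem 1 and Corollary 9

In this section constants may depend on $k$. We call an operation on the $\xi$ qubits of Proposition 8 *shallow* if its depth is $O(\xi^{1/k})$ on the box, or $O(\log\xi)$ on the complete graph.

Every permutation of the qubits of a box is shallow [18], and a box has a Hamiltonian path. Consequently, any tensor product of unitaries on disjoint sets of at most seven qubits is shallow.

The construction combines two known ideas. Alternating random phases with Hadamard transforms produces designs [19]. Hash functions can be built from a good code followed by small random functions [20]. We have to carry out the second idea without free qubits. Below, $|x|$ is the Hamming weight of a binary vector.

### A. Shallow random phases

**Lemma 14.** *There are an integer $w$ with $c\xi\le w\le\xi/8$, and a bounded number of linear maps $E_j:\mathbb F_2^w\to\mathbb F_2^w$, with the following properties.*

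1. *For every $x\ne0$ there is a $j$ with $|E_jx|\ge cw$.*
2. *On any two disjoint registers of $w$ qubits, the permutation $(x,y)\mapsto(x,y+E_jx)$ of basis vectors, extended by the identity on all other qubits, is shallow.*

*Proof.* Consider first a box with shortest side $\ell$. Put $h=\lfloor\ell/8\rfloor$ and $w=h^k$. There is an invertible $h\times h$ matrix $B$ over $\mathbb F_2$ with $|x|+|Bx|\ge h/10$ for all $x\ne0$. Indeed, at most $2^{0.47h}$ vectors have weight below $h/10$, so a uniformly random invertible $B$ fails with probability at most $2^{0.94h}/(2^h-1)$.

Let the $E_j$ be the $2^k$ tensor products of $k$ factors from $\{I,B\}$. Together they form the $k$-th tensor power of the code $x\mapsto(x,Bx)$, which has distance at least $(h/10)^k$. This gives the first property.

An invertible linear map on a line of $h$ bits has a circuit of controlled-NOT gates of depth $O(h)$ [21]. For the second property, move $x$ into a subcube of side $h$ and apply $E_j$, one coordinate direction at a time. Add the result to $y$, and undo the operations on $x$.

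On the complete graph we use Spielman's linear codes [22]. They have constant rate and constant relative distance, and they are encoded by circuits of XOR gates of size $O(w)$ and depth $O(\log w)$. By [23] the fan-out may be assumed bounded. By inserting copy gates we may assume that all outputs are gates. Cut the codeword into pieces $E_jx$ of length $w$, padding with zeros. This gives the first property.

Choose $w$ to be a sufficiently small fraction of $\xi$, so that each gate can be assigned its own work qubit outside the two registers. Going through the levels of the circuit, add the inputs of each gate to its work qubit. If the work qubits initially hold $z$, the relevant outputs then hold $E_jx+E_j'z$ for some linear map $E_j'$. Add these to $y$, and reverse the computation. Now repeat the procedure with all gates controlled by $x$ omitted. This adds $E_j'z$ to $y$ a second time. The net effect is $y\mapsto y+E_jx$, with $x$ and $z$ unchanged. ☐

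Put $q=2^\xi$. Let $\mathcal S$ be the set of pairs $(\mathbf x,\mathbf y)$ of 4-tuples in $\mathbb F_2^\xi$ such that $\mathbf y$ is a rearrangement of $\mathbf x$. Let $P_{\mathcal S}$ be the corresponding coordinate projection in $(\mathbb C^q)^{\otimes8}$.

**Lemma 15.** *There is a shallow random diagonal unitary $\Theta$ with*

$$\|\mathbb E\,\Theta^{\otimes4}\otimes\bar\Theta^{\otimes4}-P_{\mathcal S}\|_\infty\le2^{-c\xi}.$$

*Proof.* Number the qubits, and form $\lfloor\xi/w\rfloor\ge8$ disjoint consecutive registers of length $w$. Take the last $w$ qubits as one further register, so that all qubits are covered. Let $\mathcal M$ be the set of products of at most seven maps from Lemma 14 acting on these registers. It consists of a bounded number of shallow invertible linear maps.

We claim that for any nonzero $d_1,\dots,d_7\in\mathbb F_2^\xi$ there is an $M\in\mathcal M$ with

$$|Md_l|\ge\delta\xi\qquad(l=1,\dots,7), \tag{16}$$

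where $\delta>0$ is a constant. We build $M$ in seven steps. At step $l$, the current image of $d_l$ has a nonzero restriction $x$ to some register. Choose $j$ with $|E_jx|\ge cw$. Among the disjoint registers, choose a target that does not meet this register and was not an earlier target. At most seven registers are excluded.

Let $y$ be the restriction of the current image of $d_l$ to the target. One of $y$ and $y+E_jx$ has weight at least $cw/2$. Omit or apply the map accordingly. Later steps do not change this target, so (16) follows.

For each $M\in\mathcal M$, independently choose $\lfloor\delta\xi/14\rfloor$ disjoint ordered groups of seven coordinates, by sampling without replacement. Attach an independent uniform phase to each of the $2^7$ bit patterns of each group. Let $\Theta_M$ multiply $e_x$ by the phases of the patterns that $Mx$ shows on the groups. It is shallow: apply $M$, then the phases, then $M^{-1}$. Put $\Theta=\prod_{M\in\mathcal M}\Theta_M$.

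The expectation in the lemma is a diagonal matrix, with entries 1 on $\mathcal S$. Let $(\mathbf x,\mathbf y)\notin\mathcal S$. Then some string $z$ occurs with different multiplicities in $\mathbf x$ and $\mathbf y$. At most seven other strings occur. Apply (16) to their differences from $z$, with repetitions if necessary, and consider the resulting $M$.

Suppose that some group meets the supports of all seven vectors $Md_l$. On this group, the pattern of $Mz$ differs from the patterns of the images of all the other strings. Its phase therefore occurs with a nonzero exponent, and the average over the phases vanishes.

At most $\delta\xi/2$ coordinates are ever sampled. So, given all earlier choices, the $l$-th coordinate of a group lies in the support of $Md_l$ with probability at least $\delta/2$. The diagonal entry thus has modulus at most

$$\big(1-(\delta/2)^7\big)^{\lfloor\delta\xi/14\rfloor}\le2^{-c\xi}.\qquad ☐$$

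### B. Proof of Proposition 8

Let $\mathsf H=q^{-1/2}((-1)^{x\cdot x'})_{x,x'}$ be the Hadamard transform, which has depth one. Put $Q=P_{\mathcal S}\mathsf H^{\otimes8}P_{\mathcal S}$. Partition $\mathcal S$ into 24 classes by choosing, for each element, one permutation $\pi$ with $\mathbf y=\pi\mathbf x$. The $(\pi,\pi')$ block of $Q$ is a submatrix of the $q^4\times q^4$ matrix

$$q^{-4}\big((-1)^{\mathbf x\cdot\mathbf x'+\pi\mathbf x\cdot\pi'\mathbf x'}\big)_{\mathbf x,\mathbf x'} .$$

For $\pi=\pi'$ this matrix has rank one. For $\pi\ne\pi'$ the exponent is a bilinear form over $\mathbb F_2$ of some rank $d\ge\xi$. After reordering rows and columns, the sign matrix is then a Hadamard matrix of order $2^d$ tensored with an all ones matrix. So the displayed matrix has norm $2^{-d/2}\le q^{-1/2}$.

It follows that $Q$ is within $23q^{-1/2}$ of a matrix of rank at most 24. On the other hand, $Q$ is a contraction with $QP_{\rm Haar}=P_{\rm Haar}Q=P_{\rm Haar}$, and $P_{\rm Haar}$ has rank 24 by Schur–Weyl duality. Hence

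$$\|Q-P_{\rm Haar}\|_\infty=\sigma_{25}(Q)\le23q^{-1/2}.$$

For independent $\Theta,\Theta'$ from Lemma 15, the unitary $\Theta\mathsf H\Theta'$ is therefore a 4-design of accuracy $23q^{-1/2}+2\cdot2^{-c\xi}$. A product of a bounded number of independent copies has accuracy $q^{-17}$. ☐

### C. Proofs of Theorem 1 and Corollary 9

Let $s$ be sufficiently large, with $12s\le N$. On the complete graph, choose blocks of $12s$ to $24s$ qubits. The Bell pairs need one layer, and the $U_i$ have depth $O(\log s)$ by Proposition 8.

On the grid, put $\ell=\lceil(12s)^{1/k}\rceil$ and cut each axis into intervals of length between $\ell$ and $2\ell$. Order the resulting boxes so that consecutive ones share a face. The union of two consecutive boxes is again a box. So the Bell pairs can be formed in depth $O(\ell)$, first for odd $i$ and then for even $i$. The $U_i$ have depth $O(\ell)=O(s^{1/k})$ by Proposition 8.

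For $s=\lceil\log_2N\rceil$ we have $L/\chi\le1$. Theorem 1 now follows from Theorem 7. ☐

For Corollary 9, form each Bell pair by a Hadamard gate and a controlled-NOT gate. Starting from $e_z$ instead of $e_0$ then changes the state after step 1 of Definition 5 only by Pauli matrices, which can be absorbed into the $U_i$. So every $Ue_z$ is a linked design. Averaging (4) over $z$ gives the first assertion.

The outcome $(U,z)$ of a measurement has density $p_X(U,z)=e_z^*U^*XUe_z$ with respect to the law of $U$ times counting measure. We have shown that $\|p_X-p_{X'}\|_{L^1}\ge c\|X-X'\|_2$.

Write $X=YY^*$ and $X'=Y'Y'^*$ with $n\times r$ matrices $Y,Y'$. The sets $\{p_X>p_{X'}\}$ are then defined by one quadratic inequality in $4rn$ real parameters. By Warren's bound on sign patterns [24], they have VC dimension $O(rn)$. The minimum distance estimator [25] over density matrices of rank at most $r$ therefore satisfies $\mathbb E\|p_{\hat X}-p_X\|_{L^1}\le C\sqrt{rn/t}$. Finally, $\|\hat X-X\|_1\le\sqrt{2r}\,\|\hat X-X\|_2$. ☐

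## V. Proofs of Theorem 2 and Remark 3

Suppose that $\mathcal A$ is $(r,\tau)$-robust, and let $X,X'$ be density matrices of rank at most $r$. Apply the decoder to the midpoint of $\mathcal A(X)$ and $\mathcal A(X')$. This shows that every real multiple $Z$ of $X-X'$ satisfies

$$\|Z\|_2^2\le\frac{\tau^2}m\,\|\mathcal A(Z)\|_2^2. \tag{17}$$

We test (17) with

$$Z=YJ^*+JY^*=\tfrac12\big[(J+Y)(J+Y)^*-(J-Y)(J-Y)^*\big], \tag{18}$$

where $J$ is an isometry with at most $r$ columns, $J^*Y=0$ and $\|Y\|_2=1$. The two terms in brackets have equal traces, so (17) applies. Also $\|Z\|_2^2=2$.

We need two standard consequences of light cones. Let $a=Ue_0$ have depth at most $D$. Write $\omega_Q$ for the partial trace of $aa^*$ over the complement of a set $Q$ of qubits. Let $F_i\ni i$ be the set of output qubits that can be reached from input $i$ through the circuit. The *past* of $Q$ is $\{i:F_i\cap Q\ne\emptyset\}$.

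**Lemma 16.** *If $Q$ contains some $F_i$, then $\operatorname{tr}\omega_Q^2\ge2\cdot2^{-|Q|}$. If $Q_1,\dots,Q_p$ have disjoint pasts, then $\omega_{Q_1\cup\dots\cup Q_p}=\omega_{Q_1}\otimes\dots\otimes\omega_{Q_p}$.*

*Proof.* Let $P_i$ be $\operatorname{diag}(1,-1)$ acting on qubit $i$. Then $UP_iU^*$ is a traceless Hermitian unitary that acts only on $F_i$ and fixes $a$. So $\omega_Q$ has rank at most $2^{|Q|-1}$, which gives the first claim.

If $O$ acts only on $Q$, then $U^*OU$ acts only on the past of $Q$. The second claim follows because $e_0$ is a product vector. ☐

### A. Grids

If $C_3\ge5^k$, the hypothesis of part (a) gives $N^{1/k}\ge4D+1$. So the grid contains $p\ge N/(8D+2)^k$ disjoint cubes of side $4D+1$. Let $Q_1,\dots,Q_p$ be their central subcubes of side $2D+1$, and put $q=2^{(2D+1)^k}$. Both parts of Lemma 16 apply to these sets, for every vector of depth at most $D$.

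For each $Q_l$, independently choose a uniformly random orthonormal pair $x_l,y_l\in\mathbb C^q$. With $\mathsf F$ denoting the flip of two tensor factors,

$$\mathbb E\,x_lx_l^*\otimes y_ly_l^*=\frac{I-\mathsf F/q}{q^2-1}.$$

On the remaining qubits choose independent uniform unit vectors $x_0,y_0$. Then $x=\bigotimes_{l=0}^px_l$ and $y=\bigotimes_{l=0}^py_l$ are orthonormal. By Lemma 16, every $a$ of depth at most $D$ satisfies

$$n^2\,\mathbb E|a^*x|^2|a^*y|^2=\prod_{l=1}^p\frac{1-q^{-1}\operatorname{tr}\omega_{Q_l}^2}{1-q^{-2}}\le\Big(\frac{1-2q^{-2}}{1-q^{-2}}\Big)^p\le e^{-p/q^2}.$$

Take $Z=xy^*+yx^*$ in (17) and average. This gives $2\le4\tau^2e^{-p/q^2}$. Since $p/(2q^2)\ge N2^{-C_3D^k}$ for large $C_3$, part (a) follows. ☐

For Remark 3, we may assume that the grid contains a cube $Q$ of side $2D+1$, since otherwise $(2D+1)^k>N\ge\log_2r$. The quantity $\operatorname{tr}\omega_Q^2$ is the trace of $(aa^*)^{\otimes2}$ against a unitary. Its mean for a uniformly distributed vector is $(q+n/q)/(n+1)\le1/q+q/n$. For vectors of depth at most $D$ it is at least $2/q$. Hence $1/q\le1/r+q/n$. So $q\ge r/2$ or $q^2\ge n/2$, and in both cases $\log_2q\ge\frac12\log_2r-1$. ☐

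### B. The complete graph

Here the light cones may differ from one $a_j$ to another, and we have to use the number of measurements. We look for a subspace to which almost all $a_j$ are nearly orthogonal.

Put $K=2^D$, and fix a vector $a$ of depth at most $D$. Each $F_i$, and the past of each qubit, has at most $K$ elements. So the past of $F_i$ has at most $K^2$ elements, and each qubit lies in at most $K^2$ such pasts. A greedy choice gives a set $\mathcal I$ of at least $N/K^4$ indices whose cones $F_i$ have disjoint pasts.

For each qubit choose an independent uniform unit vector in $\mathbb C^2$. For a set $S$ of qubits, let $x_S$ be the tensor product of these vectors over $S$, and put

$$f_S(a)=2^{|S|}\,x_S^*\,\omega_S\,x_S .$$

First let $S=F_i$. Expanding in Pauli strings gives $f_S=\sum_P\operatorname{tr}(\omega_SP)\,x_S^*Px_S$. The functions $x_S^*Px_S$ are orthogonal, with second moments at least $3^{-K}$. By Lemma 16,

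$$\sum_{P\ne I}\big(\operatorname{tr}\omega_SP\big)^2=2^{|S|}\operatorname{tr}\omega_S^2-1\ge1 .$$

Thus $\mathbb E(f_S-1)^2\ge3^{-K}$. Since $\mathbb Ef_S=1$ and $0\le f_S\le2^K$,

$$1-\mathbb E\sqrt{f_S}=\frac12\,\mathbb E\frac{(f_S-1)^2}{(\sqrt{f_S}+1)^2}\ge\frac{6^{-K}}8=:\gamma .$$

For a general $S$, use Jensen's inequality to integrate out all qubits except those in the cones $F_i\subseteq S$ with $i\in\mathcal I$. The factorization in Lemma 16 then gives

$$\mathbb E\sqrt{f_S(a)}\le(1-\gamma)^{\#\{i\in\mathcal I:\,F_i\subseteq S\}}. \tag{19}$$

Let $r_0$ be the largest power of two with $r_0\le r$, and put $N'=N-\log_2r_0\ge\beta N$. Include each qubit in a random set $S_0$ independently with probability $\beta/2$. For $S=S_0$, the right side of (19) has mean at most

$$\delta:=\exp\big(-\gamma(\beta/2)^KN/K^4\big).$$

Condition on $|S_0|\le N'$, which has probability at least $1/2$ by Markov's inequality. Then enlarge $S_0$ to a set $S$ of size $N'$. Enlarging cannot increase the right side of (19). Summing over $a_1,\dots,a_m$, we find a set $S$ of size $N'$ and a vector $x_S$ with

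$$\sum_{j=1}^m\sqrt{f_S(a_j)}\le2m\delta. \tag{20}$$

Define the isometry $J:\mathbb C^{r_0}\to\mathbb C^n$ by $Jz=x_S\otimes z$. Then $\|J^*a_j\|_2^2=f_S(a_j)\,r_0/n$. Put $h=8m\delta/(nr_0)$, and call $j$ *exceptional* if $\sqrt{f_S(a_j)}>h$. By (20), at most $nr_0/4$ indices are exceptional.

The matrices $Y\in\mathbb C^{n\times r_0}$ with $J^*Y=0$ form a complex space of dimension $(n-r_0)r_0\ge nr_0/2$. Impose $a_j^*YJ^*a_j=0$ for every exceptional $j$. This leaves a subspace of dimension at least $nr_0/4$. For $Y$ uniform on its unit sphere, every other index satisfies

$$\mathbb E|a_j^*YJ^*a_j|^2\le\frac{4\|J^*a_j\|_2^2}{nr_0}\le\frac{4h^2}{n^2}.$$

Hence the matrix $Z$ in (18) has $\mathbb E\|\mathcal A(Z)\|_2^2\le16h^2m$, and (17) gives $2\le16\tau^2h^2$. Since $r_0>r/2$,

$$\tau\cdot\frac m{rn}\ge\frac1{16\sqrt8\,\delta}\ge\frac1{50\,\delta}.$$

Finally, $\gamma(\beta/2)^K/K^4\ge2^{-C_4K}$ for a suitable $C_4=C_4(\beta)$. This proves part (b). ☐
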